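# When does the sampling design matter for predictive mean matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the predictive mean matching estimator depends on how often each respondent serves as a donor. We ask whether a sampler who knows the covariates of all $N$ population units can improve these donor counts by the choice of design, for a given sample size $n$ and equal inclusion probabilities. We assume a linear mean in $d\ge2$ bounded continuous covariates, independent and identically distributed continuous errors, response probabilities that depend only on the predictive mean, and regular noninformative designs with $n/N\to0$.

When the mean is estimated, the answer changes at the exponent $(d+1)/2$. If $N=O(n^{(d+1)/2-\varepsilon})$, every such design gives the same limiting donor counts, and the same residual variance component, as simple random sampling. If $N/n^{(d+1)/2}\to\infty$, $N/n$ is an integer, and the slope is known in advance to order $n^{-1/2}$, a stratified cluster design does strictly better whenever there is nonresponse. It attains an explicit lower bound on the mean square of the donor weights, which we prove for all designs in the class.

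## 1. Introduction

Predictive mean matching replaces each missing value by the observed value of the respondent whose fitted mean is closest. Yang and Kim (2017a) studied the resulting estimator of a population mean under general sampling designs. For a known mean function, they expressed its asymptotic variance as $V^m+V^e$. Here $V^m$ is the design variance of the predictive means, and $V^e$ is a limit involving the squared donor counts. Stratification can remove $V^m$. The effect of the design on $V^e$ is left implicit.

Without nonresponse, the first-order inclusion probabilities determine the residual component of the variance. This is the basis of the bound of Godambe and Joshi (1965). Donor counts, however, depend on the spacings between the sampled units, and a sampler with a frame of covariates has much control over these spacings. It is therefore natural to ask which design is best for predictive mean matching, and whether its advantage survives estimation of the mean function.

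We have not found this question in the literature. Chen and Shao (2000) and Yang and Kim (2017b) treated nearest neighbor imputation under a given design, and Zeng et al. (2026) treated survey-weighted matching on fitted scores. For independent observations, Abadie and Imbens (2006, Theorem 5) evaluated the limiting variance for a scalar matching variable, and Chen and Han (2024) did so in higher dimensions. Abadie and Imbens (2016) and He and Han (2024) allowed a discretized estimate of the propensity score. Hasler and Tillé (2016) reduced imputation variance by changing the donor rule. We keep the usual donor rule and the unrounded least squares fit, and let the design vary.

Under the assumptions of Section 2, we obtain three results.

1. If $N=O(n^{(d+1)/2-\varepsilon})$, all designs have the same limiting donor counts.
2. For any population size, the mean square of the donor weights obeys an explicit lower bound.
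3. If $N/n^{(d+1)/2}\to\infty$ with $N/n$ an integer, a design built from a root-$n$ accurate advance value of the slope attains that bound.

Thus the exponent in the first result cannot be increased.

The first result is the hardest. It resembles Dobrushin's theorem that particles with independent velocities approach a mixed Poisson process (Stone, 1968). Here, however, the sampler selects the particles after seeing both positions and velocities. Our proof borrows the container idea from combinatorics (Balogh et al., 2015; Saxton and Thomason, 2015) and a high and low frequency decomposition from incidence geometry (Guth et al., 2019, Proposition 2.1). We apply them at an artificially small response rate and reach the actual rate by analytic continuation. The passage to the estimated slope uses the classical Fourier method for conditional limit theorems (Holst, 1981).

Section 2 gives the set-up. Section 3 states the equivalence theorem and the lower bound. Section 4 constructs the optimal design, Section 5 evaluates the gain, and Section 6 discusses limitations. The proofs are in the Appendix.

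## 2. Basic Set-up

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,N$, be independent copies of $(x,y,\delta)$. Here $x\in\mathbb R^d$ with $d\ge2$ fixed, and $\delta$ indicates response. The target is $\mu=N^{-1}\sum_{i=1}^Ny_i$. All limits are taken as $n\to\infty$ with $n/N\to0$.

**Assumption 1 (Superpopulation).**

(i) $x$ has a bounded density $f$ with bounded support.

(ii) $y=m(x)+e$, where $m(x)=\alpha^*+x^{\mathrm T}\beta^*$ and $\beta^*\ne0$. The error $e$ is independent of $(x,\delta)$ and has a bounded density, mean zero and finite variance $\sigma^2$.

(iii) $\mathrm{pr}(\delta=1\mid x)=p\{m(x)\}$, where $p(\cdot)$ is continuous and bounded below by $p_0>0$.

We write $p=p\{m(x)\}$ and $q=1-p$, and use $p_i,q_i$ for unit $i$. Population (P1) in the simulation of Yang and Kim (2017a) satisfies Assumption 1.

A design selects a sample $A$ of fixed size $n$, using only the frame $(x_1,\ldots,x_N)$ and external randomization. It may depend on the frame in any way, and may be tailored to $f$, $p(\cdot)$ and $\beta^*$.

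**Assumption 2 (Design).**

(i) Given the frame, every unit has inclusion probability $n/N$.

(ii) For every continuous $\psi$, $n^{-1}\sum_{i\in A}\psi(x_i)\to E\psi(x)$ in probability.

(iii) For some $V^m\ge0$,
$$M_n=n^{1/2}\Big\{\frac1n\sum_{i\in A}m(x_i)-\frac1N\sum_{i=1}^Nm(x_i)\Big\}\to\mathcal N(0,V^m)$$
in distribution.

These conditions concern only inclusion probabilities and complete-data means. The estimator is computed as follows.

**Step 1.** Obtain $(\hat\alpha,\hat\beta)$ by least squares from the sampled respondents.

**Step 2.** For a slope $\beta$, match each sampled nonrespondent to the sampled respondent with the nearest value of $x^{\mathrm T}\beta$. Let $k_{\beta,i}$ be the number of units matched to $i$. The estimator is $\hat\mu(\hat\beta)$, where
$$\hat\mu(\beta)=\frac1n\sum_{i\in A}\delta_i(1+k_{\beta,i})y_i .$$

These steps are well defined with probability tending to one. We call $1+k_{\beta,i}$ the donor weight and put
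$$Q_n(\beta)=\frac1n\sum_{i\in A}\delta_i(1+k_{\beta,i})^2 .$$
The quantity $\sigma^2Q_n(\beta^*)$ is the sample version of $V^e$.

## 3. Main Results

### 3.1 Equivalence of designs

Define
$$h_0(p)=\frac1p+\frac q{2p}+\frac q2,\qquad h_*(p)=\frac1p+\frac q{2p}+\frac{pq}{2(1+q)^2}.$$
The function $h_0$ is the factor found by Abadie and Imbens (2006) for independent observations.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $N=O(n^{(d+1)/2-\varepsilon})$ for some $\varepsilon>0$. Then, for every integer $k\ge0$,*
$$\frac1n\sum_{i\in A}\delta_i1(k_{\hat\beta,i}=k)\to E\Big\{p\,(k+1)\Big(\frac{2p}{1+p}\Big)^2\Big(\frac q{1+p}\Big)^k\Big\}\tag{1}$$
*and $Q_n(\hat\beta)\to Eh_0(p)$ in probability. Moreover,*
$$n^{1/2}\{\hat\mu(\hat\beta)-\mu\}\to\mathcal N\{0,\;V^m+\sigma^2Eh_0(p)\}$$
*in distribution.*

In this range, the design enters the limit only through the complete-data variance $V^m$.

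The exponent has a geometric meaning. Adjacent fitted values are about $n^{-1}$ apart, while $\hat\beta-\beta^*$ is of order $n^{-1/2}$. Two units therefore remain neighbors only if they share a box with length $n^{-1}$ along $\beta^*$ and width $n^{-1/2}$ in the other directions. Such a box holds about $Nn^{-(d+1)/2}$ population units.

This observation does not prove the theorem. A design might arrange widely separated units, as in a lattice, so that their projections are regular in many directions at once. The proof shows that a population of this size offers no such opportunity.

### 3.2 A lower bound

Order the sample by the matching score. For a respondent $i$, let $G_i^-$ and $G_i^+$ be the differences in rank to the preceding and the following respondent. For a nonrespondent $j$, put $\xi_j=1$ if its donor lies to its left, and $\xi_j=-1$ otherwise. Let $R_i^-$ and $R_i^+$ be half the sum of the $\xi_j$ over the gaps before and after $i$, respectively. For every respondent other than the first and the last,
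$$1+k_{\beta,i}=\tfrac12(G_i^-+G_i^+)+R_i^+-R_i^- .\tag{2}$$

The response mechanism governs $G_i^\pm$, and the spacings enter only through $R_i^\pm$. The latter terms cannot be removed entirely, because an odd number of nonrespondents cannot be divided equally between two donors.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Both $Q_n(\hat\beta)$ and $Q_n(\beta^*)$ are at least $Eh_*(p)-o_p(1)$.*

*(ii) Suppose also that $p(\cdot)$ is constant, or that $E\{x\mid m(x)\}$ is affine in $m(x)$. Then $n^{1/2}\{\hat\mu(\hat\beta)-\mu\}$ is tight, and each of its subsequential limit laws has mean zero and variance at least $V^m+\sigma^2Eh_*(p)$.*

## 4. An Optimal Design

Let $\tilde\beta=\beta^*+O(n^{-1/2})$ be a nonrandom advance value of the slope. Choose orthonormal coordinates $x=(\tilde u,\tilde v)$ whose first axis points along $\tilde\beta$. Suppose that $N/n$ is an integer. For an integer $r\ge2$, put $a_k=r^2k+k^2$.

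**Step 1.** Divide the space of the points $(n\tilde u_i,n^{1/2}\tilde v_i)$ into a grid of cubes of side $r^{-6}$. From the $N(I)$ population units in each cube $I$, form $r$ numbered piles of $\lfloor N(I)/r\rfloor$ units.

**Step 2.** Let $I_k$ be the translate of $I$ by $r^{-5}a_k$ along the first axis, which is again a grid cube. For each $I$, form as many disjoint *chains* as possible. A chain consists of one unit from pile $k$ of $I_k$ for each $k=1,\ldots,r$.

**Step 3.** Write $n=n'r+n''$ with $0\le n''<r$. Partition the population into $n'N/n$ clusters of size $r$ and $n''N/n$ singletons, using as many chains as possible as clusters. Sort the clusters by their mean of $\tilde u$ and cut the list into $n'$ strata of $N/n$ clusters. Divide the singletons into $n''$ strata of size $N/n$. Independently select one member of each stratum with equal probability.

The members of a chain are almost equally spaced. The term $k^2$ makes the middle unit of a gap always choose its left donor.

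**Theorem 3.** *Suppose that Assumption 1 holds and $N/n$ is an integer.*

*(i) If $N/n^{(d+1)/2}\to\infty$ and $r=r_n\to\infty$ sufficiently slowly, this design satisfies Assumption 2 with $V^m=0$. Moreover, $Q_n(\hat\beta)\to Eh_*(p)$ in probability, and*
$$n^{1/2}\{\hat\mu(\hat\beta)-\mu\}\to\mathcal N\{0,\sigma^2Eh_*(p)\}$$
*in distribution.*

*(ii) Take $\tilde\beta=\beta^*$, and replace the cubes by slabs of width $r^{-6}$ in the first coordinate. Then the same conclusions hold for $Q_n(\beta^*)$ and $\hat\mu(\beta^*)$ whenever $N/n\to\infty$ and $r_n\to\infty$ sufficiently slowly.*

Combining Theorems 1 and 3(ii) gives the following result.

**Corollary 1.** *In the setting of Theorem 3(ii), suppose that $N=O(n^{(d+1)/2-\varepsilon})$. Replacing $\beta^*$ by $\hat\beta$ increases the asymptotic variance by*
$$\sigma^2E\{h_0(p)-h_*(p)\}=\sigma^2E\Big\{\frac{q^2(3+q)}{2(1+q)^2}\Big\}.$$

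The usual adjustment for an estimated parameter misses this increase. Put $X=(1,x^{\mathrm T})^{\mathrm T}$. For this design, the proof of Theorem 3 gives $n^{-1}\sum_{i\in A}\delta_i(1+k_{\beta^*,i})X_i\to E(X)$. In formula (10) of Yang and Kim (2017a), we then have $\gamma_1=\sigma^2\gamma_2$ and $V_s=\sigma^2\tau_{\beta^*}$, so the two correction terms cancel. That formula therefore needs a further restriction on the design, ensuring that a root-$n$ perturbation of the slope leaves the limit of $Q_n$ unchanged.

## 5. A Numerical Illustration

Table 1 evaluates the limits for a constant response probability. The entries come from the formulas above, not from simulation. The benchmark $1/p$ is the residual variance of deterministic regression imputation.

**Table 1.** Residual variance in units of $\sigma^2$.

| $p$ | $1/p$ | $h_*(p)$ | $h_0(p)$ | $(h_0-h_*)/(h_0-1/p)$ |
|---|---|---|---|---|
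| 0.30 | 3.333 | 4.536 | 4.850 | 21% |
| 0.50 | 2.000 | 2.556 | 2.750 | 26% |
| 0.75 | 1.333 | 1.560 | 1.625 | 22% |
| 0.90 | 1.111 | 1.204 | 1.217 | 12% |

At these response rates, the best design removes at most about a quarter of the excess variance caused by matching. In the range of Theorem 1, no design removes any of it.

## 6. Discussion

The results determine the critical exponent, but not the behavior inside the critical window. They leave open, for example, $N=n^{(d+1)/2}/\log n$ and $N\asymp n^{(d+1)/2}$. The design of Section 4 serves to prove sharpness, and its constants are not tuned for practical sample sizes.

We have not treated unequal weights, nonlinear means, or response probabilities that depend on other directions of $x$. The main step, Lemma A4, uses only the fixed sample size and an upper bound $Cn/N$ on the inclusion probabilities from the design, so it may be useful in these extensions.

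## Appendix

### A1 Notation and local averages

Rotate the coordinates so that $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ and $\beta^*$ points along the first axis. For $z=(z',z'')\in\mathbb R\times\mathbb R^{d-1}$ and $t\in\mathbb R^{d-1}$, put
$$s(z,t)=z'+t^{\mathrm T}z'',\qquad z_i=(nu_i,n^{1/2}v_i),\qquad s_i(t)=s(z_i,t).$$
The law $P_z$ of $z_i$ has density at most $Cn^{-(d+1)/2}$. Matching with $\beta^*$ is matching on $s_i(0)$. Matching with $\hat\beta=(\hat\beta_u,\hat\beta_v)$ is matching on $s_i(\hat t)$, where $\hat t=n^{1/2}\hat\beta_v/\hat\beta_u$.

Unspecified sums over units run over $A$. Let $L_i(t)$ be $\delta_i$ times the donor weight when matching on $s_i(t)$, and put
$$Q(t)=n^{-1}\sum L_i(t)^2,\qquad D(t)=n^{-1}\sum\{L_i(t)-1\}X_i .$$
Let $\mathcal A$ be the $\sigma$-field generated by the frame and $A$. Let $\mathcal G$ be generated by $\mathcal A$ and the response indicators.

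Fix $H>0$, and let $\nu$ be the uniform distribution on $\{|t|\le H\}$. For functions of $t$, the symbol $o_p(1)$ means convergence in $\mathrm{pr}\otimes\nu$-measure for every $H$. Constants may depend on $H$, but not on $n$ or the sample. In particular, $|s_i(t)|\le Cn$. For each fixed $t$, there are almost surely no ties among scores or matching distances.

Fix $|t|\le H$, condition on $\mathcal A$, and label the sample in increasing order of $s_i(t)$. Consider the stretch from the second respondent before $i$ to the second respondent after $i$. Call $Y_i$ *local* if it is determined by the response indicators in this stretch and is bounded by a fixed polynomial in the number of its units.

Runs of nonrespondents have geometric tails. Thus terms affected by the ends of the list contribute $O(1)$ in mean to any sum of local variables. We omit these terms. Equivalently, the list may be extended at both ends by fictitious units.

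Let $E_i$ denote expectation when all response probabilities are set to $p_i$. Under $E_i$ and given $\delta_i=1$, successive rank gaps are independent, with $\mathrm{pr}(G=g)=p_iq_i^{g-1}$.

**Lemma A1.** *For local variables, $n^{-1}\sum(Y_i-E_iY_i)\to0$ in conditional mean given $\mathcal A$, uniformly in the sample and in $|t|\le H$.*

*Proof.* Under either law, $Y_i$ is within $Ce^{-ck}$ in $L^2$ of its restriction to the event that its stretch lies within $k$ ranks of $i$. This restriction depends only on $\delta_{i-k},\ldots,\delta_{i+k}$ and is bounded by $Ck^C$. Covariances therefore decay exponentially, so $\mathrm{var}(n^{-1}\sum Y_i\mid\mathcal A)=O(n^{-1})$. Coupling the indicators also gives
$$|E(Y_i\mid\mathcal A)-E_iY_i|\le Ce^{-ck}+Ck^C\sum_{|l-i|\le k}|p_l-p_i| .$$
Since $|u_i-s_i(t)/n|\le Cn^{-1/2}$, we have $\sum|u_{i+1}-u_i|\le Cn^{1/2}$. Uniform continuity gives $\sum|p_{i+1}-p_i|=o(n)$. Average over $i$, let $n\to\infty$, and then let $k\to\infty$. ∎

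In particular, with probability tending to one uniformly in $|t|\le H$,
$$Q(t)\le C,\qquad \max_iL_i(t)\le C\log n,\qquad \Big|\sum\{L_i(t)-1\}s_i(t)\Big|\le Cn\log n .\tag{A1}$$
The last two bounds hold because the longest run of nonrespondents has at most $C\log n$ units. The total matching distance is at most this number times the range of the scores.

### A2 Passing to the estimated slope

Put
$$\Gamma_n=n^{-1}\sum\delta_iX_iX_i^{\mathrm T},\qquad \bar X=n^{-1}\sum X_i,\qquad S=n^{-1/2}\sum\delta_iX_ie_i .$$
Then $\Gamma_n\to\Gamma=E(pXX^{\mathrm T})>0$ and $\bar X\to a=E(X)$ in probability. The least squares error is $n^{-1/2}\Gamma_n^{-1}S$.

**Lemma A2.** *Condition on $\mathcal G$, and suppose that $\Gamma_n\ge C^{-1}I$. Let $L_i$ be fixed weights, zero for nonrespondents, with $n^{-1}\sum L_i^2\le C$ and $\max|L_i|\le C\log n$. For fixed real $\theta$ and large $n$, the complex measure*
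$$\mathcal B\mapsto E\Big\{\exp\Big(\mathrm i\theta n^{-1/2}\sum L_ie_i\Big)1(S\in\mathcal B)\,\Big|\,\mathcal G\Big\}$$
*has a density $\kappa_L$. If $\kappa_L^0$ is its counterpart for $\mathcal N(0,\sigma^2)$ errors, then $\|\kappa_L-\kappa_L^0\|_\infty\to0$, uniformly over these samples and weights.*

*Proof.* Let $\varphi$ be the characteristic function of $e$. The Fourier transform of the measure is
$$\prod_{i:\delta_i=1}\varphi\{n^{-1/2}(\theta L_i+\omega^{\mathrm T}X_i)\}.$$
On $|\omega|\le K$, a second-order expansion of $\varphi$ shows that it differs uniformly by $o(1)$ from its normal counterpart. By Fourier inversion, it remains to bound its absolute integral over $|\omega|>K$.

At most $Cn/K_0^2$ weights exceed $K_0$ in absolute value. Removing a sufficiently small fixed fraction of the units leaves $\Gamma_n\ge(2C)^{-1}I$. By the Cauchy–Binet formula, the remaining respondents then include $d+1$ vectors $X_i$ with determinant bounded away from zero. For large $K_0$, we can therefore successively select $J=\lfloor cn\rfloor$ disjoint tuples of this kind, all with $|L_i|\le K_0$.

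Hölder's inequality over the tuples, followed by a linear change of variables in each, bounds the integral by
$$C\int_{|w|>cK-C}\ \prod_{l=1}^{d+1}|\varphi(n^{-1/2}w_l)|^J\,dw .$$
We have $|\varphi(w)|\le e^{-\sigma^2w^2/4}$ near zero. Because $e$ has a bounded density, $\varphi$ is square integrable, and $|\varphi|$ is bounded away from one outside any neighborhood of zero. The display thus tends to zero as $n\to\infty$ and then $K\to\infty$. The same bound applies to normal errors. ∎

Define
$$\Omega(t)=Q(t)-2a^{\mathrm T}\Gamma^{-1}D(t)-D(t)^{\mathrm T}\Gamma^{-1}D(t).$$

**Lemma A3.** *(i) If $Y_n(t)$ is jointly measurable with respect to $\mathcal G$ and $t$, and $Y_n(t)=o_p(1)$, then $Y_n(\hat t)\to0$ in probability.*

*(ii) If $\Omega(t)\ge\Omega_0-o_p(1)$ for a constant $\Omega_0$, then $n^{1/2}\{\hat\mu(\hat\beta)-\mu\}$ is tight, and all its limit laws have mean zero and variance at least $V^m+\sigma^2\Omega_0$. If $\Omega(t)=\Omega_0+o_p(1)$, it converges in distribution to $\mathcal N(0,V^m+\sigma^2\Omega_0)$.*

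*Proof.* (i) By Lemma A2 with $\theta=0$, the conditional density of $\Gamma_n^{-1}S$ given $\mathcal G$ is bounded by a constant, with probability tending to one. On $\{|\Gamma_n^{-1}S|\le K\}$, $\hat\beta_u$ converges uniformly to $|\beta^*|$. The conditional law of $\hat t$ restricted to this event is therefore at most $C_K\nu$, for a suitable $H$. Since $\Gamma_n^{-1}S$ is tight, (i) follows.

(ii) By (i), the bounds (A1) also hold at $\hat t$, with probability arbitrarily close to one for large $C$. Write $y_i$ as its fitted value plus the residual $\hat e_i$. The fitted value is $\hat\alpha+\hat\beta_us_i(\hat t)/n$, and $\sum L_i=n$. Also, the population mean of the errors is $o_p(n^{-1/2})$. Hence $n^{1/2}\{\hat\mu(\hat\beta)-\mu\}=T_n+o_p(1)$, where
$$T_n=M_n+\bar X^{\mathrm T}\Gamma_n^{-1}S+n^{-1/2}\sum L_i(\hat t)\hat e_i .$$

Given $\mathcal G$, the weight vector is a function $L[S]$ of $S$ with finitely many values. Moreover, $T_n=\Psi(S)+n^{-1/2}\sum L_i[S]e_i$ for some function $\Psi$. Let $\mathcal S$ be the set of $|s|\le K$ for which $L[s]$ satisfies the bounds of Lemma A2. Splitting $\mathcal S$ according to the value of $L[s]$ gives
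$$E\{e^{\mathrm i\theta T_n}1(S\in\mathcal S)\mid\mathcal G\}=\int_{\mathcal S}e^{\mathrm i\theta\Psi(s)}\kappa_{L[s]}(s)\,ds .$$
By Lemma A2, this changes by $o_p(1)$ if the errors are made normal. Under either error law, $\mathrm{pr}(S\notin\mathcal S)$ is arbitrarily small for large $K$, $C$ and $n$. The two characteristic functions of $T_n$ thus differ by $o(1)$. The hypotheses on $\Omega(t)$ do not involve the errors, so we may assume normal errors.

The residuals are then independent of $S$ given $\mathcal G$. Therefore $T_n$ has the law of $M_n+\bar X^{\mathrm T}\Gamma_n^{-1}S+\sigma W_n^{1/2}Z$, where $Z$ is standard normal and independent of $(\mathcal G,S)$, and
$$W_n=Q(\hat t)-\{\bar X+D(\hat t)\}^{\mathrm T}\Gamma_n^{-1}\{\bar X+D(\hat t)\}=\Omega(\hat t)-a^{\mathrm T}\Gamma^{-1}a+o_p(1).$$
The bound on $Q$ in (A1) depends only on $p_0$, so $0\le W_n\le C$ with probability tending to one.

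In any subsequential limit $(M,S_0,W)$ of $(M_n,S,W_n)$, the variables $M\sim\mathcal N(0,V^m)$ and $S_0\sim\mathcal N(0,\sigma^2\Gamma)$ are independent. The corresponding limit of $T_n$ has mean zero and variance $V^m+\sigma^2(a^{\mathrm T}\Gamma^{-1}a+EW)$, and it is normal if $W$ is constant. Applying (i) to the hypotheses on $\Omega$ proves both assertions. ∎

### A3 A cancellation lemma

For $b<b'$, let $\xi(s;b,b')$ equal $1$ on the left half of $(b,b')$, $-1$ on its right half, and $0$ elsewhere. Fix integers $1\le l_1<l_2\le r$ and a measurable function $w$ with $|w|\le1$, which may depend on $n$. In this section and the next, $r$ is fixed and unrelated to the chain length.

For $B\subset\{1,\ldots,N\}$, define
$$g_{B,t}(s)=\sum w(x_{i_1},\ldots,x_{i_r},t)\,\xi\{s;s_{i_{l_1}}(t),s_{i_{l_2}}(t)\}.$$
The sum runs over all lists $i_1,\ldots,i_r$ of consecutive members of $B$ in the order of $s_i(t)$. Thus $|g_{B,t}|\le r$, and $g_{B,t}$ depends only on $t$ and the covariates of the units in $B$.

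For $j\in A$, let $F_{j,t}(\tau)$ be the mean of $g_{B,t}\{s_j(t)\}$ given $\mathcal A$, when $B$ retains each unit of $A\setminus\{j\}$ independently with probability $\tau$.

**Lemma A4.** *Under the conditions of Theorem 1, let $\psi_j$ be uniformly bounded, $\mathcal A$-measurable, and free of $t$. Then*
$$E\int\Big|n^{-1}\sum_j\psi_jF_{j,t}(p_j)\Big|\,\nu(dt)\to0 .\tag{A2}$$

*Proof.* **Step 1: truncation.** Put $\ell=\log n$. Let $\mathcal N_k(j,t)$ be the set of other sampled units within $k$ ranks of $j$. Call $j$ *sparse at $t$* if these units and $j$ span a score interval longer than $\ell$. The spans add up to at most $Ckn$, so at most $Ckn/\ell$ units are sparse.

Except with probability at most $\epsilon_k(\tau)=2\,\mathrm{pr}\{\mathrm{Bin}(k,\tau)<r\}$, every list contributing to $g_{B,t}\{s_j(t)\}$ lies in $\mathcal N_k(j,t)$. Deleting from $g_{B,t}$ all terms whose interval is longer than $\ell$ therefore changes (A2) by at most $C\{k/\ell+\epsilon_k(p_0)\}$. This vanishes as $n\to\infty$ and then $k\to\infty$.

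From now on, $g$ and $F$ denote the truncated versions. Each $\xi$ has integral zero, so $g_{B,t}$ has a primitive bounded by $r\ell$.

**Step 2: reduction to small retention probabilities.** Let $\chi(t)\in\{-1,1\}$ be the sign of the sum in (A2), and put
$$\Phi_j(\tau)=\int\chi(t)F_{j,t}(\tau)\,\nu(dt).$$
Since $|\Phi_j(p_j)|\le r$, it suffices to prove that $n^{-1}\sum|\Phi_j(p_j)|\to0$ in probability.

A list that skips $k$ units of $A\setminus\{j\}$ is consecutive in $B$ with probability $\tau^r(1-\tau)^k$. At most $(k+r)^r$ such lists surround $j$. Hence $\Phi_j$ belongs to the class
$$\mathcal P=\Big\{\tau^r\sum_{k\ge0}c_k(1-\tau)^k:\ |c_k|\le(k+r)^r\Big\}.$$
This class is compact under locally uniform convergence on the complex disc $|1-\tau|<1$.

Fix $\gamma\in(0,1/2)$. There exist $\eta>0$ and $\tau_1,\ldots,\tau_J\in(0,\gamma)$ such that, for all $\Phi\in\mathcal P$,
$$\max_{l\le J}|\Phi(\tau_l)|\le4\eta\quad\Longrightarrow\quad\sup_{p_0\le\tau\le1}|\Phi(\tau)|\le\gamma .\tag{A3}$$
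Otherwise, compactness would give a nonzero analytic function that vanishes at every rational point of $(0,\gamma)$. These choices do not depend on $n$.

Attach independent uniform variables $U_i$ to the sampled units. Put $B_0=\{i\in A:U_i\le\gamma\}$, $B_l=\{i\in A:U_i\le\tau_l\}$, and
$$\phi_l(z)=\int\chi(t)\,g_{B_l,t}\{s(z,t)\}\,\nu(dt),\qquad z\in\mathbb R^d,\quad l=1,\ldots,J .$$

**Step 3: concentration.** We claim that
$$\#\{j\in A\setminus B_0:\ \max_l|\phi_l(z_j)-\Phi_j(\tau_l)|>\eta\}=o_p(n).\tag{A4}$$

Call $j$ *isolated* if $|z_i-z_j|>\ell^2$ for every other population unit $i$. By Assumption 2(i), the expected number of sampled units that are not isolated is at most $Cn\,N\ell^{2d}n^{-(d+1)/2}=o(n)$. If $j$ is isolated and $i\ne j$, then
$$\nu\{t:|s_i(t)-s_j(t)|\le\ell\}\le C/\ell .\tag{A5}$$
Indeed, if this set is nonempty, then $|z_i''-z_j''|\ge c\ell^2$ for large $n$. The set then lies in a slab of width $C/\ell$.

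Let $Z_j$ be $\phi_l(z_j)$ computed with $B_l\setminus\{j\}$. It has conditional mean $\Phi_j(\tau_l)$ and equals $\phi_l(z_j)$ when $j\notin B_0$. Replacing $B_l\setminus\{j\}$ by $B_l\cap\mathcal N_k(j,t)$ in the integrand changes $Z_j$ by at most $C\epsilon_k(\tau_l)^{1/2}$ in $L^2$.

After this replacement, the integrands at $t$ and $t'$ are conditionally independent unless $\mathcal N_k(j,t)$ and $\mathcal N_k(j,t')$ intersect. If they do, either $j$ is sparse at $t'$, or one of the at most $2k$ members of $\mathcal N_k(j,t)$ has score within $\ell$ of $s_j(t')$ at $t'$. By (A5),
$$E\Big\{n^{-1}\sum_j\mathrm{var}(Z_j\mid\mathcal A)\Big\}\le C\epsilon_k(\tau_l)+Ck/\ell+o(1).$$
Letting $n\to\infty$ and then $k\to\infty$, Chebyshev's inequality proves (A4).

**Step 4: $\phi_l$ is large only on a small set.** Write $g_t=g_{B_l,t}$. Choose a Schwartz function $\rho$ whose Fourier transform equals one on $[-1,1]$. Put $\Lambda=\ell^2$ and $\rho_\Lambda(s)=\Lambda^{-1}\rho(s/\Lambda)$. Integration by parts gives
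$$\|g_t*\rho_\Lambda\|_\infty\le r\ell\,\|\rho'\|_1/\Lambda\to0 .$$
The remainder $g_t^\circ=g_t-g_t*\rho_\Lambda$ satisfies $\|g_t^\circ\|_2^2\le Cn$, and its Fourier transform vanishes on $|\omega|\le1/\Lambda$.

Define $\phi^\circ$ as $\phi_l$, with $g_t^\circ$ in place of $g_t$. Let $\zeta$ be a real, smooth, compactly supported function on $\mathbb R^d$. The image of $\zeta(z)\,dz$ under $z\mapsto s(z,t)$ has Fourier transform $\hat\zeta(\omega,\omega t)$. By Plancherel's identity and the Cauchy–Schwarz inequality,
$$\Big|\int\phi^\circ\zeta\Big|^2\le Cn\int_{|t|\le H}\int_{|\omega|>1/\Lambda}|\hat\zeta(\omega,\omega t)|^2\,d\omega\,dt\le Cn\Lambda^{d-1}\|\zeta\|_2^2 .$$
The last inequality uses the Jacobian $|\omega|^{d-1}$ of $(\omega,t)\mapsto(\omega,\omega t)$. Thus $\|\phi^\circ\|_2^2\le Cn\Lambda^{d-1}$.

For large $n$, $|\phi_l|>\eta$ implies $|\phi^\circ|>\eta/2$. The bound on the density of $P_z$ now gives
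$$NP_z(|\phi_l|>\eta)\le C\eta^{-2}n^{1-\varepsilon}(\log n)^{2(d-1)} .\tag{A6}$$

**Step 5: that set contains few population units.** The set in (A6) depends on the population, so we need a bound that is uniform over its possible values. Draw $t_1,\ldots,t_n$ from $\nu$, independently of each other and of everything else. Put
$$\tilde\phi_l(z)=n^{-1}\sum_{h=1}^n\chi(t_h)\,g_{B_l,t_h}\{s(z,t_h)\},\qquad \mathcal C=\{z:\max_l|\tilde\phi_l(z)|>2\eta\}.$$

Given $\mathcal A$ and the $U_i$, Hoeffding's inequality bounds the probability of $|\tilde\phi_l(z)-\phi_l(z)|>\eta$ by $2\exp\{-n\eta^2/(2r^2)\}$ for each $z$. Sum this bound over the sample, and also integrate it with respect to $P_z$. Since $N$ is polynomial in $n$, Markov's inequality and (A6) show that, with probability tending to one,
$$\max_{j\in A,\,l\le J}|\tilde\phi_l(z_j)-\phi_l(z_j)|\le\eta,\qquad NP_z(\mathcal C)\le n^{1-\varepsilon/2},\qquad |B_0|\le2\gamma n .\tag{A7}$$

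Call the following a *description*: an index set $B_0\subset\{1,\ldots,N\}$ of size at most $2\gamma n$, subsets $B_1,\ldots,B_J$ of it, and $n$ signs. The number of descriptions is at most
$$(N+1)^{2\gamma n}2^{(J+1)n}\le\exp\{(d+1)\gamma n\log n+O(n)\}.$$

Each fixed description defines a set $\mathcal C$ by the formula above, with its signs in place of the $\chi(t_h)$. This set depends only on the $t_h$ and on $(x_i)_{i\in B_0}$. Given these variables, the other $z_i$ are independent with law $P_z$.

Put $K=2(d+2)/\varepsilon$. If $NP_z(\mathcal C)\le n^{1-\varepsilon/2}$, the conditional probability that at least $K\gamma n$ of the other points lie in $\mathcal C$ is at most
$$\{e\,n^{-\varepsilon/2}/(K\gamma)\}^{K\gamma n}=\exp\{-(d+2)\gamma n\log n+O(n)\}.$$
A union bound covers all descriptions, including the one produced by the design. Thus, with probability tending to one, the actual set $\mathcal C$ contains at most $K\gamma n$ population units outside $B_0$.

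**Step 6: conclusion.** Let $j\in A\setminus B_0$ be outside the exceptional set in (A4), with $z_j\notin\mathcal C$. By (A7), $\max_l|\Phi_j(\tau_l)|\le4\eta$, and (A3) gives $|\Phi_j(p_j)|\le\gamma$. Therefore
$$n^{-1}\sum_j|\Phi_j(p_j)|\le\gamma+r(K+2)\gamma+o_p(1).$$
The constant $K$ does not depend on $\gamma$, which is arbitrary. ∎

### A4 Proof for Theorem 1

When matching on $s_i(t)$, let $K_i^-$ and $K_i^+$ be the numbers of recipients to the left and right of respondent $i$. Fix $k_1,k_2\ge0$, put $k=k_1+k_2$, and write $(b)_k$ for the falling factorial. We show that, for continuous $\psi$,
$$n^{-1}\sum\delta_i\psi(x_i)(K_i^-)_{k_1}(K_i^+)_{k_2}=k_1!\,k_2!\,E\Big\{p\,\psi(x)\Big(\frac q{2p}\Big)^k\Big\}+o_p(1).\tag{A8}$$

We have
$$(K_i^-)_{k_1}(K_i^+)_{k_2}=2^{-k}\sum\ \prod_{l\le k_1}(1-\xi_{j_l})\prod_{l>k_1}(1+\xi_{j_l}).$$
The sum runs over all tuples $(j_1,\ldots,j_k)$ of distinct nonrespondents, in any order, with the first $k_1$ in the gap before $i$ and the others in the gap after $i$.

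Expand the products. The term with no signs is $2^{-k}(G_i^--1)_{k_1}(G_i^+-1)_{k_2}$. Its $E_i$-mean given $\delta_i=1$ is $k_1!k_2!\{q_i/(2p_i)\}^k$. By Lemma A1 and Assumption 2(ii), this term gives the right side of (A8).

Each remaining term contains $\xi_{j_l}$ for some fixed label $l$. Regroup the total as $\sum_jY_j$ according to $j=j_l$. Each $Y_j$ is local. The other $k-1$ nonrespondents and the three respondents bounding the two gaps form an increasing list of $r=k+2$ units. The positions of the respondents in this list are fixed by $k_1$, $k_2$ and $l$.

The sign $\xi_j$ is the function $\xi$ on the interval between two of these respondents, evaluated at $s_j(t)$. It vanishes if $j$ is outside that interval. Multiply $\psi(x_i)$ by the other signs in the term, and sum over the labelings of the other nonrespondents. The result is a bounded function of $t$ and the covariates of the list, and it does not involve $j$. After rescaling by a constant, we take it as $w$ in Section A3.

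Suppose that the list skips $h$ units of $A\setminus\{j\}$. The required response pattern has $E_j$-probability
$$p_j^3q_j^{r-2+h}=p_j^{3-r}q_j^{r-2}\cdot p_j^rq_j^h .$$
Hence $E_jY_j$ is a constant multiple of $p_j^{3-r}q_j^{r-2}F_{j,t}(p_j)$. Lemmas A1 and A4 give $n^{-1}\sum Y_j=o_p(1)$, which proves (A8).

With $K_i=K_i^-+K_i^+$, Vandermonde's identity gives
$$n^{-1}\sum\delta_i\psi(x_i)\binom{K_i}k=E\Big\{p\,\psi(x)(k+1)\Big(\frac q{2p}\Big)^k\Big\}+o_p(1).\tag{A9}$$
Adding the cases $k=0$ and $k=1$ yields $D(t)=o_p(1)$. Since $(1+K_i)^2=1+3K_i+2\binom{K_i}2$, we also obtain
$$Q(t)=E\{p+3q+3q^2/(2p)\}+o_p(1)=Eh_0(p)+o_p(1).$$
Lemma A3 now gives the limit of $Q_n(\hat\beta)$ and the asymptotic normality.

Lemma A3 also transfers (A9) to $\hat t$. For $\psi=1$, the limits are the binomial moments of the measure on the right side of (1). This measure has an exponential tail because $p\ge p_0$, so its moments determine it. The method of moments, applied along almost surely convergent subsequences, proves (1). ∎

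### A5 Proof for Theorem 2

Let $\lambda_i$ and $V_i$ be the mean and variance of $R_i^+-R_i^-$ under $E_i$, given $\delta_i=1$. Square (2) and sum over the respondents. Apart from end terms, summation by parts turns the cross term into
$$\sum\delta_i(G_i^-+G_i^+)(R_i^+-R_i^-)=\sum\delta_iR_i^+(G_i^--G_i^{++}),$$
where $G_i^{++}$ is the rank gap following $G_i^+$. Under $E_i$ and given $\delta_i=1$, the gaps $G_i^-$ and $G_i^{++}$ have the same law and are independent of $R_i^+$. Each summand on the right thus has mean zero.

The variable $(G_i^-+G_i^+)/2$ has mean $1/p_i$ and variance $q_i/(2p_i^2)$. Lemma A1 therefore gives, for every fixed $t$,
$$Q(t)=n^{-1}\sum\Big(\frac1{p_i}+\frac{q_i}{2p_i}+p_iV_i+p_i\lambda_i^2\Big)+o_p(1),\qquad D(t)=n^{-1}\sum p_i\lambda_iX_i+o_p(1).\tag{A10}$$

In any gap, $2R$ is an integer with the parity of $G-1$. The gap $G$ is even with probability $q_i/(1+q_i)$. Two independent copies of $R_i^+$ therefore differ by at least $1/2$ with probability at least $2q_i/(1+q_i)^2$. It follows that $R_i^+$ has variance at least $q_i/\{4(1+q_i)^2\}$. The same holds for $R_i^-$, and the two are independent given $\delta_i=1$. Thus
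$$V_i\ge\frac{q_i}{2(1+q_i)^2}.\tag{A11}$$

Bessel's inequality for the inner product with weights $p_i/n$ gives $D^{\mathrm T}\Gamma^{-1}D\le n^{-1}\sum p_i\lambda_i^2+o_p(1)$. Combining this with (A10), (A11) and Assumption 2(ii), we obtain
$$Q(t)-D(t)^{\mathrm T}\Gamma^{-1}D(t)\ge Eh_*(p)-o_p(1).\tag{A12}$$
Part (i) follows by taking $t=0$ for $\beta^*$, and from Lemma A3(i) for $\hat\beta$.

For part (ii), choose $c_0,c_1$ such that $E[\{p(c_0+c_1u)-1\}(1,u)]=0$. If $p$ is constant, the expression in braces is zero. If $E(v\mid u)$ is affine, conditioning on $u$ gives $E[\{p(c_0+c_1u)-1\}v]=0$. In both cases, $\Gamma^{-1}a=(c_0,c_1,0,\ldots,0)^{\mathrm T}$.

The intercept component of $D(t)$ is zero. Its $u$-component is $o_p(1)$, by (A1) and $|u_i-s_i(t)/n|\le Cn^{-1/2}$. Hence $a^{\mathrm T}\Gamma^{-1}D(t)=o_p(1)$, and (A12) gives $\Omega(t)\ge Eh_*(p)-o_p(1)$. Lemma A3(ii) completes the proof. ∎

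### A6 Proof for Theorem 3

*Almost all units belong to chains.* First fix $r$. Let $\mathcal I$ be the set of cubes that meet the rescaled support of $x$. Then $|\mathcal I|=O(n^{(d+1)/2})=o(N)$. The number of units in chains is at least
$$\sum_{I\in\mathcal I}r\min_k\lfloor N(I_k)/r\rfloor\ge N-r|\mathcal I|-\sum_{k=1}^r\sum_{I\in\mathcal I}|N(I_k)-N(I)| .$$
Each count has variance at most its mean. Thus, for each $k$,
$$E\sum_{I\in\mathcal I}|N(I_k)-N(I)|\le2(N|\mathcal I|)^{1/2}+N\sup_{|h|\le2/n}\|f(\cdot+h)-f\|_1=o(N),$$
by continuity of translation in $L^1$. The expected fraction of units outside chains therefore tends to zero.

This remains true if $r=r_n\to\infty$ sufficiently slowly, and we also require $r_n^2/n\to0$. Step 3 of the design loses at most a further fraction $r/n$ of the population.

*Assumption 2 holds.* The sample size is $n$ and all inclusion probabilities are $n/N$. The design variance of the sample mean of a bounded variable is $O(r/n)$, which gives Assumption 2(ii).

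Because the clusters are sorted, the squared ranges of their $\tilde u$-means within the strata have a bounded sum. The sample mean of $\tilde u$ thus has design variance $O(r^2/n^2)=o(n^{-1})$. The function $m(x)$ differs from an affine function of $\tilde u$ by $O(n^{-1/2})$, and this difference has sample mean with design variance $O(r/n^2)$. Hence $V^m=0$.

*Almost all sampled chains are intact.* Fix $t$. The $k$th member of a chain has score
$$b_0+b_nr^{-5}\{a_k+O(1/r)\},\tag{A13}$$
where $b_0$ is common to the chain and $b_n\to1$. This follows because the cubes have side $r^{-6}$ and the matching direction is within $O(n^{-1/2})$ of the direction of $\tilde\beta$. In particular, a chain spans at most $3r^{-2}$ for large $n$.

Call a sampled chain *intact* if no other sampled unit lies within its span. Two units in different clusters have joint inclusion probability at most $(n/N)^2$, where singletons count as clusters. Also, $s_i(t)$ has density at most $C/n$. The expected number of sampled pairs from different clusters with scores within $3r^{-2}$ is therefore $O(n/r^2)$. Each such pair affects at most $2r$ units. Thus all but $o_p(n)$ sampled units lie in intact chains.

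*Intact chains attain the bound.* Extend the formula for $a_k$ to half-integers. For $1\le k<l\le r$ with $l-k\ge2$,
$$\frac{a_k+a_l}2-a_{(k+l)/2}=\frac{(l-k)^2}4\in[1,r^2/4].$$
Increasing the index by $1/2$ increases $a$ by more than $r^2/2$. Hence the $a_j$ with $j\le(k+l)/2$ lie at least one unit below the midpoint, and the others lie at least one unit above it. For large $n$, the errors in (A13) do not alter these comparisons.

Every gap within an intact chain therefore has $R=\tfrac12 1(G\text{ is even})$. Geometric tails then give
$$\lambda_i=o(1),\qquad V_i=\frac{q_i}{2(1+q_i)^2}+o(1),$$
uniformly over units at least $r^{1/2}$ ranks from both ends of an intact chain. The other units number $o_p(n)$, and their $\lambda_i$ and $V_i$ are bounded.

By (A10), $Q(t)\to Eh_*(p)$ and $D(t)\to0$ in probability for every $t$. Lemma A3 proves part (i).

In part (ii), there are only $O(n)=o(N)$ slabs for each fixed $r$, and (A13) holds at $t=0$. The same argument gives Assumption 2 with $V^m=0$, together with $Q(0)\to Eh_*(p)$ and $D(0)\to0$. By (A1),
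$$n^{1/2}\{\hat\mu(\beta^*)-\mu\}=n^{-1/2}\sum L_i(0)e_i+o_p(1).$$
The weights are $\mathcal G$-measurable and their maximum is $O_p(\log n)$. The Lindeberg theorem, applied conditionally on $\mathcal G$, completes the proof. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society* 28, 669–709.

Chen, J. and Shao, J. (2000). Nearest neighbor imputation for survey data. *Journal of Official Statistics* 16, 113–131.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics* 36, 1707–1722.

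Guth, L., Solomon, N. and Wang, H. (2019). Incidence estimates for well spaced tubes. *Geometric and Functional Analysis* 29, 1844–1863.

Hasler, C. and Tillé, Y. (2016). Balanced $k$-nearest neighbour imputation. *Statistics* 50, 1310–1331.

He, Y. and Han, F. (2024). On propensity score matching with a diverging number of matches. *Biometrika* 111; arXiv:2310.14142.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Annals of Probability* 9, 818–830.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae* 201, 925–992.

Stone, C. (1968). On a theorem by Dobrushin. *Annals of Mathematical Statistics* 39, 1391–1401.

Yang, S. and Kim, J. K. (2017a). Predictive mean matching imputation in survey sampling. arXiv:1703.10256.

Yang, S. and Kim, J. K. (2017b). Nearest neighbor imputation for general parameter estimation in survey sampling. arXiv:1707.00974.

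Zeng, Y., Tong, G., Tong, J., Lu, H., Mukherjee, B. and Li, F. (2026). Where to weight? Estimating population causal effects with weighted double score matching in complex surveys. arXiv:2610.25870.
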